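# Near-Parametric Minimax Rates for Piecewise Monotone Additive Classifiers under Latent-State Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax rate for sparse additive classifiers whose components are restricted only in shape. No smoothness, norm bound, margin or noise condition is imposed. Suppose that $s\ge2$ of $d$ variables are active and that each component has at most $k$ monotone pieces. Suppose also that the variables are independent given latent states, with $K$ states per variable and arbitrary dependence among the states. Then empirical risk minimization has excess misclassification risk
$$O\Big(\sqrt{skK/n}\,\log^3n+\sqrt{s\log(ed/s)/n}\Big),$$
and no method improves the worst case by more than a factor of order $\log^3 n$. For fixed $k$ and $K$ this is essentially the rate of sparse linear classification, although the class has infinite VC dimension. The main tool is a quantization theorem: the sign of a sum of any $s$ independent real random variables can be preserved with probability $1-\epsilon$ while each is rounded to $O(\epsilon^{-1}\log^3(s/\epsilon))$ levels. The results are statistical. We give a polynomial-time implementation only for noiseless labels, known support and known directions of monotonicity.

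## 1 Introduction

Additive discriminant functions make a high dimensional classifier nonlinear while keeping it interpretable. The sparse additive machine (SAM) of Zhao and Liu (2012) expands each component in $p$ basis functions and minimizes the hinge loss under a group norm constraint. They bound its excess hinge risk by an approximation error plus the constraint radius times $\sqrt{p\log d/n}$, and choose $p\asymp n^{1/5}$ from a smoothness assumption. However, the classifier $\mathrm{sign}(f)$ does not change when $f$ is rescaled, and every smooth $f$ can be shrunk into a given Sobolev ball. Smoothness and norm bounds therefore restrict the classifier only after a margin or link assumption has fixed the scale. This leaves a basic question. How many observations does an additive classifier need, and how many more than a linear one?

We answer this question under a restriction that is free of scale: each component has at most $k$ monotone pieces. Components may be discontinuous and unbounded, and their sizes may differ arbitrarily. If the variables are independent given latent states with $K$ values each, the minimax excess misclassification risk is
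$$\min\Big\{1,\ \sqrt{\frac{skK}{n}}+\sqrt{\frac{s\log(ed/s)}{n}}\Big\}$$
up to a factor $\log^3n$ (Theorems 5.3 and 5.4). The first term is unavoidable even with noiseless labels. Thus, for bounded $K$, an arbitrary monotone function of a variable costs only logarithmically more than a single coefficient. The upper bound extends to Gaussian copulas with sparse eigenvalues bounded below, and to Gaussian perturbations of arbitrary bounded distributions.

The difficulty is the dependence on $s$. The textbook approach rounds each coordinate up and down on a grid with $p$ cells. Already for $\sum_jx_j-s/2$ on the uniform cube, the resulting brackets have probability of order $\sqrt s/p$, which leads at best to $s^{3/4}n^{-1/2}$. Random rounding makes the errors add in squares, but one must then show that the sum is rarely within the rounding error of zero, with no control of scale or tails. We choose the grid so that a coordinate with a large rounding error is necessarily well spread. The coordinates that cause the error then supply the anti-concentration that absorbs it. This gives the quantization theorem (Theorem 4.4).

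Related work falls into three groups. (1) Minimax theory for sparse additive models assumes smoothness and either a regression model or a link (Raskutti et al., 2012; Yuan and Zhou, 2016; Abramovich, 2024; Ferrere et al., 2026). Shape-constrained additive models have also been studied in regression and likelihood settings (Mammen and Yu, 2007; Fang and Meinshausen, 2012; Chen and Samworth, 2016). These results, like that for the SAM, concern other classes or risks and are not implied by ours. (2) Monotonicity without additivity gives rates of order $n^{-1/s}$, up to logarithms (Han et al., 2019; Han, 2021). The rate for sparse linear classifiers is $\sqrt{s\log(ed/s)/n}$ (Abramovich and Grinshtein, 2019). (3) The closest structural results concern threshold functions. The noise stability theorem of Peres (2004) extends to additive thresholds on product spaces and gives learning with $d^{\mathrm{poly}(1/\epsilon)}$ resources (Blais et al., 2010). Servedio (2007) and Diakonikolas and Servedio (2013) combine rounding with anti-concentration to approximate halfspaces on the Boolean cube. We borrow the use of a random approximant in a generalization bound from Schapire et al. (1998). To our knowledge, the quantization theorem and the resulting sharp dependence on $s$ are new.

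Section 2 gives the assumptions and Section 3 the estimator. Section 4 develops the quantization algorithm. Section 5 proves the upper and lower bounds, and Section 6 gives examples.

## 2 Notations and Assumptions

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. Write $R(g)=\mathbb P(Y\ne g(X))$, and let $R_n$ be its empirical version. The law of $X$ is $P$ and the empirical law is $P_n$. We set $\mathrm{sign}(0)=1$ and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive absolute constants, and all suprema are assumed measurable. Throughout, $s\ge2$ and $\ell=\lceil\log_2s\rceil$.

A function on $\mathbb R$ is *$k$-piecewise monotone* if $\mathbb R$ can be split into $k$ intervals on each of which it is monotone. The intervals need not be known. For $s\le d$, define
$$\mathcal G_{s,k}=\Big\{\mathrm{sign}\Big(\sum_{j\in S}f_j(x_j)\Big):\ |S|=s,\ \text{each }f_j\text{ is }k\text{-piecewise monotone}\Big\}.$$
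An intercept can be absorbed in any component, and components may be zero.

**Definition 2.1** A law $Q$ on $\mathbb R^s$ is *$K$-state* if
$$Q=\sum_{l\in[K]^s}\pi(l)\;\nu_{1,l_1}\otimes\cdots\otimes\nu_{s,l_s}$$
for some laws $\nu_{j,l}$ on $\mathbb R$ and some probability $\pi$ on $[K]^s$. For $B\ge1$, a random vector $\xi\in\mathbb R^s$ is *$(B,K)$-regular* if some $K$-state law $Q$ satisfies $\mathbb P(\xi\in A)\le BQ(A)+1/n$ for all Borel sets $A$.

Both properties are preserved when a measurable function is applied to each coordinate. Product laws are $1$-state. Mixtures of $K$ product laws and hidden Markov models with $K$ states are $K$-state.

**Assumption (D)** For every $S\subset[d]$ with $|S|=s$, the vector $X_S$ is $(B,K)$-regular.

Some restriction on the design is needed. The class $\mathcal G_{2,1}$ shatters every finite subset of the line $x_1+x_2=1$: take $f_1(x)=ax+h(x)$ and $f_2(x)=a(x-1)$, where $h$ interpolates the labels and $a$ exceeds its Lipschitz constant.

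With independent random signs $\sigma_i$, let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|n^{-1}\sum_i\sigma_ig(X_i)|$. Symmetrization gives
$$\mathbb E\sup_{g\in\mathcal G}|R_n(g)-R(g)|\le\mathfrak R_n(\mathcal G).\tag{1}$$

## 3 Shape-Constrained Additive Machine

Our estimator is
$$\widehat g\in\arg\min_{g\in\mathcal G_{s,k}}R_n(g).\tag{2}$$
It has no basis, truncation level or norm constraint, and it does not use $B$ or $K$. We will bound (1), so the guarantee also controls the gap between training and test error for any other procedure with output in $\mathcal G_{s,k}$.

One such procedure is the analogue of the SAM. Suppose $k=1$, and that $S$ and the direction of each component are known. Then
$$\min_{f_j\ \text{monotone}}\ \sum_{i=1}^n\Big(1-Y_i\sum_{j\in S}f_j(X_{ij})\Big)_+\tag{3}$$
is a linear program in the values $f_j(X_{ij})$, and a solution extends to monotone step functions. If the labels are generated by a classifier of this form, a small shift of the intercept and a rescaling make the objective zero. In that case (3) finds a classifier with no training errors in polynomial time.

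## 4 Quantization Algorithm

We now approximate a sum by a sum of step functions. A peeling procedure places the knots, and each summand is then rounded at random to a neighboring knot. The construction is used only in the analysis of (2). Given a finite set of knots, a *cell* is an open interval between two consecutive knots.

### 4.1 Peel the Marginal Laws

Fix a law $\nu$ on $\mathbb R$, a number $p\ge2$ and $\zeta\in(0,1)$. Start from $E_0=\mathbb R$. While $\nu(E_{i-1})>\zeta$, choose a shortest closed bounded interval $J_i$, possibly a point, such that
$$\nu(J_i\cap E_{i-1})\ge\nu(E_{i-1})/p,$$
and set $E_i=E_{i-1}\setminus J_i$. A shortest interval exists. Indeed, by tightness the endpoints of a minimizing sequence have a convergent subsequence, and the limiting closed interval retains the required mass.

Let $E$ be the final remainder, and take the endpoints of the $J_i$ as knots. Put $\lambda_i=\max_{i'\le i}|J_{i'}|$. Define the *nominal width* $\omega$ to equal $\lambda_i$ on $J_i\cap E_{i-1}$, and to equal the last $\lambda_i$ on $E$.

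**Lemma 4.1** *Peeling produces at most $2p\log(1/\zeta)+2$ knots, and $\nu(E)\le\zeta$. The following hold, also after finitely many further knots are added.*

*(a) Every $y\notin E$ is a knot or lies in a cell of length at most $\omega(y)$.*

*(b) Let $\lambda\ge0$, and let $\Omega$ be $\{\omega\ge\lambda\}$ or $\{\omega>\lambda\}$. If $J$ is an open interval of length $\lambda$, or a cell not contained in $E$, then $\nu(J\cap\Omega)\le\nu(\Omega)/p$.*

**Proof** The count follows from $\nu(E_i)\le e^{-i/p}$. A cell contains no endpoint of any $J_i$, so it lies in $E$ or in a single set $J_i\cap E_{i-1}$. This gives (a).

For (b), we first show that, for $\lambda>0$ and every open interval $J$ of length at most $\lambda$,
$$\nu(J\cap\{\omega\ge\lambda\})\le\nu(\omega\ge\lambda)/p.\tag{4}$$
If $\{\omega\ge\lambda\}$ is nonempty, let $i$ be the first index with $\lambda_i\ge\lambda$. Then $|J_i|\ge\lambda$ and $\{\omega\ge\lambda\}=E_{i-1}$. By minimality of $J_i$, each closed interval shorter than $\lambda$ carries less than a fraction $1/p$ of the mass of $E_{i-1}$. Approximating $J$ from inside proves (4).

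Since $\omega$ takes finitely many values, $\{\omega>\lambda\}=\{\omega\ge\lambda'\}$ for some $\lambda'>\lambda$. Hence (4) gives (b) for intervals of length $\lambda$. A cell $J\subset J_i\cap E_{i-1}$ has length at most $\lambda_i$, so $\nu(J)\le\nu(\omega\ge\lambda_i)/p$. If it meets $\Omega$, then $\{\omega\ge\lambda_i\}\subset\Omega$, which proves the remaining case. ∎

### 4.2 Round the Summands

Fix knot sets $T_1,\dots,T_s$ and $t\ge1$. Call $y\in\mathbb R^s$ *in range* if $\min T_j\le y_j\le\max T_j$ for every $j$. For such $y$, let $a_j$ be the largest knot of $T_j$ at most $y_j$, and $b_j$ the smallest knot at least $y_j$. Put
$$\Sigma_j=\sum_{i\ne j}y_i,\qquad W_j=\Big(\sum_{i\ne j}(b_i-a_i)^2\Big)^{1/2}.$$

Draw independent $\tau_j\sim\mathrm{Uniform}(0,1)$. Set $q_j(y_j)=b_j$ if $y_j\ge a_j+\tau_j(b_j-a_j)$, and $q_j(y_j)=a_j$ otherwise. Outside the range of $T_j$, use the nearest knot. Each $q_j$ is a nondecreasing step function with values in $T_j$, and $\mathbb E_\tau q_j(y_j)=y_j$ within the range.

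We abbreviate $q_j=q_j(y_j)$. Say that the rounding is *accurate at $y$* if $y$ is out of range, or if $|\sum_{i\ne j}(q_i-y_i)|\le tW_j$ for every $j$. By Hoeffding's inequality, for every $y$,
$$\mathbb P_\tau(\text{the rounding is not accurate at }y)\le2se^{-2t^2}.\tag{5}$$

Define
$$L_j=a_j+\sum_{i\ne j}q_i-tW_j,\qquad U_j=b_j+\sum_{i\ne j}q_i+tW_j.$$
Treating one coordinate separately matters, because its cell may be wider than the entire sum. Let $\mathcal D$ consist of the points that are out of range or satisfy $L_j<0\le U_j$ for all $j$. Let $\mathcal A$ consist of the points that are out of range or satisfy
$$a_j+\Sigma_j-2tW_j<0\le b_j+\Sigma_j+2tW_j\quad\text{for all }j.\tag{6}$$
The set $\mathcal A$ does not depend on $\tau$.

If the rounding is accurate at a point $y$ in range, both $\sum_iy_i$ and $\sum_iq_i$ lie in every interval $[L_j,U_j]$. Consequently, wherever the rounding is accurate,
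$$\mathrm{sign}\Big(\sum_iy_i\Big)\ne\mathrm{sign}\Big(\sum_iq_i\Big)\ \Longrightarrow\ y\in\mathcal D\ \Longrightarrow\ y\in\mathcal A.\tag{7}$$

### 4.3 Error Analysis

The next lemma is a known type of small ball inequality (Bobkov and Chistyakov, 2015). We include its short derivation.

**Lemma 4.2** *Let $\eta_1,\dots,\eta_m$ be independent, each giving mass at most $1/p$ to every open interval of length $\lambda>0$. For all $u\ge1$ and $\theta\in\mathbb R$,*
$$\mathbb P\Big(\Big|\sum_i\eta_i-\theta\Big|\le u\sqrt m\,\lambda\Big)\le7u/p.$$

**Proof** We use the following consequence of theorems of Rogozin and Ball (Rudelson and Vershynin, 2015, Theorem 1.2). A sum of $m$ independent variables with densities at most $\rho$ has density at most $\sqrt2\rho/\sqrt m$.

Add independent $\mathrm{Uniform}(-\lambda/2,\lambda/2)$ variables to the $\eta_i$. Each perturbed variable has density at most $1/(p\lambda)$. By Chebyshev's inequality, the total perturbation is at most $\sqrt m\lambda$ in absolute value with probability at least $11/12$. The probability in question is therefore at most $\frac{12}{11}\cdot2\sqrt2(u+1)/p\le7u/p$. ∎

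**Lemma 4.3** *Let $Q$ be a $K$-state law on $\mathbb R^s$, and let $p\ge2$. There are knot sets with $|T_j|\le4Kp\log(sp)$ such that, for these or any larger finite knot sets and every $t\ge1$,*
$$Q(\mathcal A)\le17\,t\,\ell^{3/2}/p.$$

**Proof** Peel every $\nu_{j,l}$ with $\zeta=1/(sp)$, and let $T_j$ be the union of the knots over $l\in[K]$. It suffices to prove the bound for each product law in the mixture. So let $\xi_1,\dots,\xi_s$ be independent with laws $\nu_j$, nominal widths $\omega_j=\omega_j(\xi_j)$ and remainder sets $E^{(j)}$.

*Step 1: conditioning on the narrow coordinates.* Let $V_j$ be independent uniform variables on $(0,1)$, and rank the coordinates by the keys $(\omega_j,V_j)$ in lexicographic order. Write $\omega_{(1)}\ge\dots\ge\omega_{(s)}$ for the ordered widths. For $1\le m<s$, let $I_m$ be the set of the $m$ coordinates with the largest keys. Let $\mathcal F_m$ be generated by $I_m$ and $(\xi_j,V_j)_{j\notin I_m}$.

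Let $(\lambda,u)$ be the largest key outside $I_m$, so that $\lambda=\omega_{(m+1)}$. For a fixed set $I$, given the coordinates outside $I$, the event $I_m=I$ says that each key in $I$ exceeds $(\lambda,u)$. This is a product event. Hence, given $\mathcal F_m$, the variables $\xi_j$, $j\in I_m$, are independent, with laws proportional to
$$\nu_j|_{\{\omega_j>\lambda\}}+(1-u)\,\nu_j|_{\{\omega_j=\lambda\}}=u\,\nu_j|_{\{\omega_j>\lambda\}}+(1-u)\,\nu_j|_{\{\omega_j\ge\lambda\}}.$$
By Lemma 4.1(b), each conditional law gives mass at most $1/p$ to every open interval of length $\lambda$, and to every cell not contained in $E^{(j)}$. Lemma 4.2 now yields, for $z\ge1$,
$$\mathbb P\Big(\omega_{(m+1)}>0,\ \Big|\sum_i\xi_i\Big|\le z\sqrt m\,\omega_{(m+1)}\Big)\le7z/p.\tag{8}$$

*Step 2: the widest coordinate.* Some $\xi_i$ belongs to $E^{(i)}$ with probability at most $1/p$. Off this event, $\xi$ is in range and $b_i-a_i\le\omega_i$ for all $i$. Let $j$ be the coordinate with the largest key, and put
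$$\theta=-\sum_{i\ne j}\xi_i,\qquad r=2t\Big(\sum_{i\ne j}\omega_i^2\Big)^{1/2}.$$
The quantities $j,\theta,r$ are $\mathcal F_1$-measurable. Condition (6) implies $a_j<\theta+r$ and $b_j\ge\theta-r$. One of two events must then occur:

1. $\xi_j$ lies in a cell $(a,b)\not\subset E^{(j)}$ such that $(a,b]$ contains $\theta+r$ or $\theta-r$.
2. $r>0$ and $|\sum_i\xi_i|\le r$.

To check this, note that if $\xi_j$ is a knot, then $\theta-r\le\xi_j<\theta+r$. If it lies in a cell and the first event fails, then $\theta-r\le a_j<\xi_j<b_j<\theta+r$. Both cases give the second event.

The first event involves at most two cells, determined by $\mathcal F_1$. By Step 1 its probability is at most $2/p$.

*Step 3: the other coordinates.* Let $m$ range over the $\ell$ values $1,2,4,\dots,2^{\ell-1}$. Grouping the ranks $m+1,\dots,2m$ gives
$$\sum_{i\ge2}\omega_{(i)}^2\le\sum_m m\,\omega_{(m+1)}^2\le\ell\max_m m\,\omega_{(m+1)}^2.$$
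The second event therefore implies the event in (8), with $z=2t\sqrt\ell$, for one of these $m$. Its probability is at most $14t\ell^{3/2}/p$. Adding the three contributions proves the lemma. ∎

**Theorem 4.4** *Let $\xi\in\mathbb R^s$ have a $K$-state law, and let $0<\epsilon\le1/2$. There are nondecreasing step functions $q_1,\dots,q_s$, each taking at most $CK\epsilon^{-1}\log^3(s/\epsilon)$ values, such that*
$$\mathbb P\Big(\mathrm{sign}\sum_j\xi_j\ne\mathrm{sign}\sum_jq_j(\xi_j)\Big)\le\epsilon.$$

**Proof** Take $t^2=\frac12\log(4s/\epsilon)$ and $p=34t\ell^{3/2}/\epsilon$. By (5), (7) and Lemma 4.3, the error probability averaged over $\tau$ is at most $\epsilon$. Some value of $\tau$ achieves this bound. ∎

The order $1/\epsilon$ is necessary, already for $\xi_1-\xi_2$ with independent uniform variables on $[0,1]$. If each is quantized into $M$ intervals, they fall in the same interval of the common refinement with probability at least $1/(2M)$. Their order is then a fair coin.

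## 5 Theoretical Properties

We first prove a bound for general sums. It needs only that the level sets of each summand are simple and that the vector of summands is regular.

**Theorem 5.1** *Let $\mathcal C_1,\dots,\mathcal C_s$ be classes of sets with VC dimension at most $v$, where $v\ge1$. Let $\mathcal F$ be a family of tuples $(f_1,\dots,f_s)$ of real functions such that, for each tuple,*

*(i) all sets $\{f_j\ge a\}$ and $\{f_j>a\}$, $a\in\mathbb R$, belong to $\mathcal C_j$;*

*(ii) the vector $(f_1(X),\dots,f_s(X))$ is $(B,K)$-regular.*

*Then $\mathcal G=\{\mathrm{sign}(\sum_jf_j):(f_j)\in\mathcal F\}$ satisfies*
$$\mathfrak R_n(\mathcal G)\le C\sqrt{BKsv/n}\,\log^3n.$$

The proof uses a counting lemma. Fix $t$ and $M$. As the tuple, the knot sets of size $M$ and $\tau$ vary, let $\mathcal Q_M$ be the class of rounded classifiers $\mathrm{sign}(\sum_jq_j(f_j(x)))$. Let $\mathcal D_M$ be the class of sets $\{x:(f_j(x))_j\in\mathcal D\}$.

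**Lemma 5.2** *Under (i), each of $\mathcal Q_M$ and $\mathcal D_M$ induces at most $\exp\{CsMv\log(2sN)\}$ patterns on any $N$ points.*

**Proof** For each $j$, record which points belong to $\{f_j\ge a\}$ and $\{f_j>a\}$ at each knot $a$, and to $\{f_j\ge a\}$ at each rounding threshold $a$. By Sauer's lemma there are at most $(N+1)^{3sMv}$ records. A record determines which points are in range, and the indices of the knots equal to $a_j,b_j,q_j$ at each point.

Fix a record and regard the $sM$ knots as variables. A condition $\alpha\pm tW_j\ge0$, with $\alpha$ linear in the knots, is determined by the signs of $\alpha$ and $\alpha^2-t^2W_j^2$. Both patterns are therefore determined by the signs of at most $(4s+1)N$ polynomials of degree at most two. Any $m$ such polynomials in $sM$ variables have at most $(Cm)^{sM}$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Multiplying the two counts proves the claim. ∎

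**Proof of Theorem 5.1** Put $\Gamma=C_1BKsv\log^4n$, where $C_1$ is a large absolute constant. We may assume $\Gamma\le n$, since otherwise the bound is trivial. Let $t^2=\frac12\log(8sn)$, so that the right side of (5) is $1/(4n)$. For $\sqrt{\Gamma/n}\le\epsilon\le1$, put
$$p=68Bt\ell^{3/2}/\epsilon,\qquad M=\lceil4Kp\log(sp)\rceil\le CBK\epsilon^{-1}\log^3n.$$
By Lemma 5.2, $\mathcal Q_M$ and $\mathcal D_M$ have at most $e^{\Gamma/\epsilon}$ patterns on $2n$ points.

*Step 1: a uniform event.* Consider a class of sets with at most $\Pi$ patterns on $2n$ points. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-\delta$, every set $D$ in the class satisfies
$$P_n(D)\le2P(D)+4\{\log\Pi+\log(4/\delta)\}/n.$$
Let $\epsilon_i=2^{-i}$ for $0\le i\le I$, where $I$ is the largest index with $\epsilon_I\ge\sqrt{\Gamma/n}$. Apply the inequality with $\delta=n^{-2}$ to $\mathcal D_M$ at each of these scales. With probability at least $1-1/n$, at all scales,
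$$P_n(D)\le2P(D)+8\epsilon_i\quad\text{for every }D\in\mathcal D_M.\tag{9}$$
Fix a sample for which (9) holds.

*Step 2: approximation on the sample.* Take any $g\in\mathcal G$, which may depend on the sample, and a scale $\epsilon_i$. Apply Lemma 4.3 to the $K$-state law in (ii), adding knots so that each set has exactly $M$. This gives
$$\mathbb P\{(f_j(X))_j\in\mathcal A\}\le\epsilon_i/4+1/n.$$

By (5), the rounding is inaccurate at some sample point with $\tau$-probability at most $1/4$. By Markov's inequality, it is inaccurate on a set of $P$-measure exceeding $1/n$ with $\tau$-probability at most $1/4$. Choose $\tau$ for which neither occurs.

Let $g_i\in\mathcal Q_M$ and $D\in\mathcal D_M$ be the resulting classifier and set. By (7), $P(D)\le\epsilon_i/4+2/n$, and $g$ and $g_i$ agree at every sample point outside $D$. Thus (9) gives
$$P_n(g\ne g_i)\le10\epsilon_i.$$

*Step 3: chaining.* Write $g=g_0+\sum_{i=1}^I(g_i-g_{i-1})+(g-g_I)$. On the sample, the $i$th increment has at most $30n\epsilon_i$ nonzero entries, each equal to $\pm2$. As $g$ varies, it ranges over at most $e^{2\Gamma/\epsilon_i}$ vectors.

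For a finite set $\mathcal V\subset\mathbb R^n$, we have $\mathbb E_\sigma\max_{w\in\mathcal V}|\langle\sigma,w\rangle|\le\max_w\|w\|_2\sqrt{2\log(2|\mathcal V|)}$. Hence each increment contributes at most $C\sqrt{\Gamma/n}$ to the Rademacher average, and so does $g_0$. The last term contributes at most $20\epsilon_I\le40\sqrt{\Gamma/n}$. Since $I\le\log_2n$, the total is at most $C\sqrt{\Gamma/n}\log n$. Samples violating (9) add at most $1/n$. ∎

We now obtain the oracle inequality. It makes no assumption on the law of $Y$ given $X$.

**Theorem 5.3** *Under Assumption (D),*
$$\mathfrak R_n(\mathcal G_{s,k})\le r_n:=C\sqrt{\frac{BKsk}{n}}\log^3n+C\sqrt{\frac{s\log(ed/s)}{n}}.$$
*Consequently, $\mathbb E\sup_{g\in\mathcal G_{s,k}}|R_n(g)-R(g)|\le r_n$, and the estimator (2) satisfies*
$$\mathbb ER(\widehat g)\le\inf_{g\in\mathcal G_{s,k}}R(g)+2r_n.$$

**Proof** Fix $S$. A superlevel set of a $k$-piecewise monotone function is a union of at most $k$ intervals, and such unions have VC dimension $2k$. Assumption (D) implies (ii). So Theorem 5.1 bounds the mean of $Z_S=\sup|n^{-1}\sum_i\sigma_ig(X_i)|$, where the supremum is over classifiers with support $S$.

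Changing one pair $(X_i,\sigma_i)$ changes $Z_S$ by at most $2/n$. The bounded differences inequality gives
$$\mathbb E\max_SZ_S\le\max_S\mathbb EZ_S+\sqrt{\tfrac2n\log\tbinom ds}.$$
This proves the first claim, and the others follow from (1). ∎

The next theorem shows that the dependence on each of $n,s,k,K$ and $d$ is correct, up to the logarithmic factor.

**Theorem 5.4** *Let $2\le s\le d$ and $k,K\ge1$. Let $\mathcal P$ be the set of laws of $(X,Y)$ under which every $s$-dimensional marginal of $X$ is $K$-state and a Bayes classifier belongs to $\mathcal G_{s,k}$. Every estimator $\widetilde g$ satisfies*
$$\sup_{\mathcal P}\Big\{\mathbb ER(\widetilde g)-\inf_{\mathcal G_{s,k}}R\Big\}\ge c\min\Big\{1,\sqrt{\frac{skK}n}+\sqrt{\frac{s\log(ed/s)}n}\Big\}.$$
*The bound $c\min\{1,\sqrt{skK/n}\}$ holds even if the labels are noiseless and the design, support, monotone pieces and directions are known.*

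**Proof** *Step 1: construction.* Put $m=s-1$. Take independent uniform variables $\Lambda\in\{0,\dots,K-1\}$, $I_1,\dots,I_m\in\{0,\dots,k-1\}$ and $V_1,\dots,V_s\in[0,1)$. In this proof $X_j$ denotes the $j$th coordinate of $X$. Set
$$X_j=KI_j+\Lambda+V_j\quad(j\le m),\qquad X_s=\Lambda+V_s,$$
and let any remaining coordinates be independent uniforms. Conditioning on $\Lambda$ shows that every marginal is $K$-state.

Fix a nonzero, smooth, odd, $1$-periodic function $\psi$ that vanishes near the integers and has $|\psi'|\le1$. Let $p\ge8$ be an integer, and let $\beta\in\{-1,1\}^{mkKp}$. Write $\beta_j(X_j)$ for the entry indexed by $(j,I_j,\Lambda,\lfloor pV_j\rfloor)$. For a constant $A\ge1$, define
$$f_j(X_j)=2A\Lambda+V_j-\tfrac12+\beta_j(X_j)\psi(pV_j)/p\quad(j\le m),$$
$$f_s(X_s)=-2Am\Lambda-A\sqrt m\,(2V_s-1).$$
For $j\le m$, $f_j$ is nondecreasing on each of $k$ intervals, and $f_s$ is nonincreasing. Their sum is
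$$Z+\Delta_\beta-A\sqrt m\,(2V_s-1),\qquad Z=\sum_{j\le m}(V_j-\tfrac12),\quad\Delta_\beta=\frac1p\sum_{j\le m}\beta_j(X_j)\psi(pV_j).$$
Let $g_\beta\in\mathcal G_{s,k}$ be its sign, and let $Y=g_\beta(X)$.

*Step 2: separation.* By the Varshamov–Gilbert lemma, there is a set $\mathcal B$ of at least $2^{mkKp/8}$ vectors, any two of which differ in at least one eighth of their entries.

Given $\Lambda$, the $I_j$ and the $\lfloor pV_j\rfloor$, the variables $\psi(pV_j)$ are independent, bounded and symmetric, with a common fixed law. Thus, for distinct $\beta,\beta'\in\mathcal B$,
$$\mathbb E\Delta_\beta^4\le Cm^2/p^4,\qquad\mathbb E(\Delta_\beta-\Delta_{\beta'})^2\ge cm/p^2.$$
By the Paley–Zygmund inequality, $|\Delta_\beta-\Delta_{\beta'}|\ge c\sqrt m/p$ with probability at least some absolute $c_1>0$.

Also $\mathbb E(Z+\Delta_\beta)^2\le Cm$. Choose the absolute constant $A$ so large that $Z+\Delta_\beta$ and $Z+\Delta_{\beta'}$ both lie in $[-A\sqrt m,A\sqrt m]$, except with probability $c_1/2$. When they do, the classifiers disagree with probability $|\Delta_\beta-\Delta_{\beta'}|/(2A\sqrt m)$ over $V_s$. Hence
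$$P(g_\beta\ne g_{\beta'})\ge c/p.\tag{10}$$

*Step 3: information.* Draw $\beta$ uniformly from $\mathcal B$. Let $\pi(X)=\mathbb P_\beta(g_\beta(X)=1)$, $y=Z-A\sqrt m(2V_s-1)$ and $\delta=(\mathbb E_\beta\Delta_\beta^4)^{1/4}$. The sign of $y$ is changed only if $|\Delta_\beta|\ge|y|$, so
$$\min(\pi,1-\pi)\le\min(1,\delta^4/y^4).$$
The binary entropy of $\pi$ is at most $2\sqrt{\min(\pi,1-\pi)}$. The quantity $\delta$ does not depend on $V_s$, and $y$ has density at most $1/(2A\sqrt m)$ given the other variables. Integrating over $y$ gives the conditional entropy bound
$$H(Y\mid X)\le C\,\mathbb E\delta/\sqrt m\le C/p.$$
The mutual information between $\beta$ and the sample is therefore at most $Cn/p$.

Take $p=\lceil C_2(1+\sqrt{n/(skK)})\rceil$ with $C_2$ large. By Fano's inequality, every decoder of $\beta$ errs with probability at least $1/2$. Decoding by the $g_\beta$ nearest to $\widetilde g$ and using (10) gives risk at least $c/p$. This proves the noiseless bound.

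*Step 4: unknown support.* If $d/s$ is bounded by an absolute constant, the preceding bound suffices. Otherwise there are $\exp\{cs\log(ed/s)\}$ vectors $\theta\in\{0,1\}^d$ of weight $s$ at pairwise Hamming distance at least $s/2$ (Rigollet and Hütter, 2023, Lemma 4.14).

Let $X$ be standard Gaussian and $\mathbb E(Y\mid X)=h\,\mathrm{sign}(\theta^TX)$, with $h\le1/2$. The angles between the vectors are at least $\arccos(3/4)$, so the Bayes classifiers disagree with probability at least $c$. Excess risk is $h$ times the disagreement probability, and the Kullback–Leibler divergences between sample laws are at most $Cnh^2$. Fano's inequality with $h=c\min\{1,\sqrt{s\log(ed/s)/n}\}$ gives the second term. ∎

For $k=K=1$, the components in Step 1 are infinitely differentiable and can be rescaled into any Sobolev ball. Adding smoothness alone therefore does not improve the rate. Theorems 5.3 and 5.4 also show that the linear program (3) is minimax optimal, up to $\log^3n$, in its noiseless setting with a $K$-state design.

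**Corollary 5.5** *Let $d=s$, and let $N(\epsilon,P)$ be the $\epsilon$-covering number of $\mathcal G_{s,k}$ in the distance $P(g\ne g')$. For $\epsilon\le c$,*
$$c\,\frac{skK}\epsilon\le\sup_{P\ K\text{-state}}\log N(\epsilon,P)\le C\,\frac{skK}\epsilon\log^4\frac{skK}\epsilon.$$

**Proof** The lower bound follows from (10). For the upper bound, take $J\ge2$ classifiers that are $\epsilon$-separated, and quantize each with error $\epsilon/3$ by Theorem 4.4. The rounded classifiers are $\epsilon/3$-separated and belong to $\mathcal Q_M$, with $M\le CK\epsilon^{-1}\log^3(s/\epsilon)$. With positive probability, $\lceil6\epsilon^{-1}\log J\rceil$ independent points distinguish all pairs. Lemma 5.2 gives $\log J\le CsMk\log(Cs\epsilon^{-1}\log J)$. Solving for $\log J$ bounds the size of a maximal packing, which is also a cover. ∎

## 6 Examples

**The SAM simulations.** Both discriminant functions simulated by Zhao and Liu (2012) have $s=2$ and $k\le3$. Every pair of their correlated covariates has density at most $4$ on the unit square, so (D) holds with $B=4$ and $K=1$. In these models the estimator (2) has excess risk $O\{(\log^3n+\sqrt{\log d})/\sqrt n\}$.

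**Gaussian dependence.** The following proposition supplies continuous designs with strong dependence. Its proof is the lattice smoothing argument familiar from Micciancio and Regev (2007).

**Proposition 6.1** *Let $s\le n$ and $\xi=W+\gamma Z$, where $\gamma>0$ and $Z\sim N(0,I_s)$ is independent of $W$. If $\mathbb P(\|W\|_\infty>\rho)\le1/(2n)$, then $\xi$ is $(1,K)$-regular with*
$$K\le C\big(\rho/\gamma+\sqrt{\log n}\big)\sqrt{\log n}.$$

**Proof** Rescale so that $\gamma^2=2$, and let $\varphi$ be the standard normal density. The product $\varphi(x-u)\varphi(u-w)$ equals the $N(w,2)$ density at $x$ times the $N((x+w)/2,1/2)$ density at $u$. By Poisson summation, the Riemann sum over $h\mathbb Z$ of a normal density with variance at least $1/2$ differs from one by at most $2\sum_{i\ge1}e^{-\pi^2i^2/h^2}$.

Take $h=c/\sqrt{\log n}$, and let $G\in h\mathbb Z$ have probabilities proportional to $\varphi(G-w)$. Then $N(w,2)$ is within total variation distance $1/(4n^2)$ of the law of $G+N(0,1)$. Moreover, $|G-w|\le C\sqrt{\log n}$ except with probability $1/(4n^2)$.

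Given $W$, make this replacement independently in each coordinate. Then clip each $G$ to the lattice points of absolute value at most $\rho+C\sqrt{\log n}$. The resulting law is $K$-state, and the total variation error is at most $1/(2n)+s/(2n^2)\le1/n$. ∎

There are two immediate cases. First, an arbitrary distribution on $[0,1]^d$, perturbed by $N(0,\gamma^2I)$ with $\gamma\le1$, satisfies (D). Second, let $X$ be a coordinatewise transform of a Gaussian vector whose $s\times s$ correlation submatrices have eigenvalues at least $\gamma^2$. Each standardized Gaussian subvector has the form $W+\gamma Z$ with $\rho=C\sqrt{\log n}$. In both cases $K\le C\gamma^{-1}\log n$, and the excess risk of (2) is at most
$$C\sqrt{\frac{sk}{\gamma n}}\log^{7/2}n+C\sqrt{\frac{s\log(ed/s)}n}.$$

**Unknown link.** Suppose $\mathbb E(Y\mid X)=G(f(X))$, where $f$ is $s$-sparse additive with $k$-piecewise monotone components and $G$ is an unknown nondecreasing function into $[-1,1]$. On a finite sample, $G\circ f$ is a convex combination of classifiers $\mathrm{sign}(f-a)$. Under (D), this class therefore has Rademacher average at most $r_n$. By the contraction inequality, least squares over $G$ and $f$, solved to accuracy $1/n$, has expected squared $L_2(P)$ error $O(r_n)$. Taking $G=\mathrm{sign}$ in Theorem 5.4 shows that the term $\sqrt{skK/n}$ is necessary here too.

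## 7 Conclusions

Under latent-state designs, the statistical cost of a sparse additive classifier is governed by its number of monotone pieces, together with the usual cost of variable selection. No scale, smoothness or margin enters the rate. The reason is that a thresholded sum of independent variables can be quantized with a number of levels that grows only polylogarithmically in the number of summands. We have not determined the exact logarithmic factors. We also do not claim that the rate is attainable in polynomial time when the labels are noisy or the support is unknown.

## References

Abramovich, F. (2024). Classification by sparse generalized additive models. *Electronic Journal of Statistics* **18**.

Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. *IEEE Transactions on Information Theory* **65** 3068–3079.

Blais, E., O'Donnell, R. and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning* **80** 273–294.

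Bobkov, S. and Chistyakov, G. (2015). On concentration functions of random variables. *Journal of Theoretical Probability* **28** 976–988.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.

Chen, Y. and Samworth, R. (2016). Generalized additive and index models with shape constraints. *Journal of the Royal Statistical Society, Series B* **78** 729–754.

Diakonikolas, I. and Servedio, R. (2013). Improved approximation of linear threshold functions. *Computational Complexity* **22** 623–677.

Fang, Z. and Meinshausen, N. (2012). LASSO isotone for high-dimensional additive isotonic regression. *Journal of Computational and Graphical Statistics* **21** 72–91.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

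Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics* **49** 2642–2671.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. *Annals of Statistics* **47** 2440–2471.

Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes–Monograph Series* **55** 179–195.

Matoušek, J. (2002). *Lectures on Discrete Geometry.* Springer.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* **37** 267–302.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research* **13** 389–427.

Rigollet, P. and Hütter, J.-C. (2023). *High-Dimensional Statistics.* arXiv:2310.19244.

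Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 9594–9617.

Schapire, R., Freund, Y., Bartlett, P. and Lee, W. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics* **26** 1651–1686.

Servedio, R. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity* **16** 180–209.

Yuan, M. and Zhou, D.-X. (2016). Minimax optimal rates of estimation in high dimensional additive models. *Annals of Statistics* **44** 2564–2593.

Zhao, T. and Liu, H. (2012). Sparse additive machine. *International Conference on Artificial Intelligence and Statistics.*
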